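# Uniform Stability and Generalization Error of Rounded SGD on Linear Models: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which linear models remain stable when the updates of stochastic gradient descent (SGD) are rounded to a fixed-point grid. For convex, Lipschitz, and smooth link functions, we answer this for every symmetric class of sparse features that is closed under deleting entries. There are three cases. If every feature has at most two nonzero entries, equal in magnitude, as in the Bradley–Terry model, then rounded SGD is non-expansive. Its uniform stability after $T\le n$ steps is then $\Theta(T/n)$ in every dimension. Allowing three entries of equal magnitude raises the rate to $\Theta(T^{3/2}/n)$. Allowing two entries of unequal magnitude gives $\Theta(T^2/n)$ under deterministic rounding and $\Theta(T^{3/2}/n)$ under stochastic rounding. We also determine the generalization error. It stays $\Theta(T/n)$ except under deterministic rounding with unequal entries, where it is $\Theta(T^{3/2}/n)$, already in dimension four. All rates are tight up to constant factors.

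## 1 Introduction

Algorithmic stability bounds the generalization error of a learning algorithm by its sensitivity to one training sample [Bousquet and Elisseeff, 2002]. On a convex and smooth loss, a gradient step never moves two points apart. As a result, $T$ steps of SGD on $n$ samples have uniform stability $O(T/n)$ [Hardt et al., 2016]. Without smoothness, the rate for $T\le n$ becomes $T^{3/2}/n$ [Bassily et al., 2020].

Low-precision training stores the parameters on a grid and rounds each update, either deterministically (DR-SGD) or stochastically (SR-SGD) [Gupta et al., 2015]. Existing statistical guarantees include PAC-Bayes bounds for floored updates [Luo et al., 2022] and risk bounds for quantized linear regression [Zhang et al., 2025]. Shin and Park [2026] showed that rounding can break the stability argument. They proved that the uniform stability of DR-SGD is $\Theta(T/n)$ in dimension $d=1$ and $\Theta(T^2/n)$ for $d\ge2$. For the argument stability of SR-SGD, they obtained a tight bound $d^{1/4}T/n$ for separable losses and an upper bound $d^{1/4}T^{3/2}/n$ in general. Kim and Park [2026] then studied hitting times of stochastically rounded gradient descent on quadratics. They found that rounding errors sustain themselves under Hessians with a random eigenbasis, but die out under strictly diagonally dominant ones.

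In both settings where a stability bound linear in $T$ is known, the coordinates do not interact. This leaves out even the simplest models used in practice, such as logistic regression. The smoothness of a linear model depends only on the norms of its features, but the grid also sees their individual entries. We therefore ask: *for which features does the stability of SGD survive rounding?*

### 1.1 Our contributions

Call a vector *flat* if its nonzero entries have equal magnitude. We show that flatness and the number of nonzero entries determine the worst-case rates (Table 1).

- For flat features with at most two nonzero entries, DR-SGD and SR-SGD are non-expansive and have stability $O(T/n)$ in every dimension (Theorem 1). This covers pairwise comparison models, including Elo ratings rounded to integers. The previous bounds for these models scale as $T^2/n$ and $T^{3/2}/n$.
- No larger class has this property. One flat feature pattern with three entries forces $\Omega(T^{3/2}/n)$ under both rounding schemes. One non-flat pattern forces $\Omega(T^{3/2}/n)$ for SR-SGD and $\Omega(T^2/n)$ for DR-SGD. These bounds are tight (Theorems 2–4).
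- In particular, the exponent $3/2$ in the SR-SGD bound of Shin and Park [2026] is optimal. Their lower bound is linear in $T$ and concerns only argument stability.
- The generalization error has a different boundary. It exceeds the real-valued rate only for DR-SGD with non-flat features, where it is $\Theta(T^{3/2}/n)$ (Theorems 5 and 6). In every unstable case, uniform stability therefore overestimates the worst-case generalization error by a factor $\Theta(\sqrt T)$.

**Table 1.** Tight worst-case rates for $T_0\le T\le n$, in units of $\eta L^2$, under the conventions of Section 2.3. Without rounding, every entry is $T/n$.

| Feature class | DR-SGD, $\varepsilon_{us}$ | SR-SGD, $\varepsilon_{us}$ | DR-SGD, $\varepsilon_g$ | SR-SGD, $\varepsilon_g$ |
|---|---|---|---|---|
| I: flat, at most two nonzero entries | $T/n$ | $T/n$ | $T/n$ | $T/n$ |
| II: flat, some with three or more | $T^{3/2}/n$ | $T^{3/2}/n$ | $T/n$ | $T/n$ |
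| III: some feature is not flat | $T^2/n$ | $T^{3/2}/n$ | $T^{3/2}/n$ | $T/n$ |

## 2 Preliminaries

### 2.1 SGD with rounding operations

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $e_i$ for the $i$-th standard basis vector. We use the model of Shin and Park [2026]. For a grid spacing $\Delta>0$, the map $\mathsf{DR}$ sends each coordinate to the nearest multiple of $\Delta$, with ties going to the even multiple. It is odd and nondecreasing. The unbiased map $\mathsf{SR}$ is given by $\mathsf{SR}(p)_j=\Delta\lceil p_j/\Delta-u_j\rceil$, where the $u_j$ are independent, uniform on $[0,1]$, and drawn afresh at each step.

Given $\mathsf R\in\{\mathsf{DR},\mathsf{SR}\}$, a dataset $S=(z_1,\dots,z_n)$, a learning rate $\eta$, and $w_0\in\Delta\mathbb Z^d$, the algorithm $A^{\mathsf R}$ returns $w_T$, where
$$w_t=w_{t-1}-\mathsf R\big(\eta\nabla f(w_{t-1};z_{i_t})\big)$$
and the indices $i_t$ are independent and uniform on $[n]$.

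### 2.2 Algorithmic stability and generalization error

Let $f(w;S)$ and $f(w;\mathcal D)$ denote the empirical and population losses. We write $S\simeq S'$ if two datasets differ in one sample, and define
$$\varepsilon_g(A;\mathcal D)=\big|\mathbb E_{S\sim\mathcal D^n,A}[f(A(S);S)-f(A(S);\mathcal D)]\big|,$$
$$\varepsilon_{us}(A)=\sup_{S\simeq S',z}\mathbb E[f(A(S);z)-f(A(S');z)],\qquad \varepsilon_{uas}(A)=\sup_{S\simeq S'}\mathbb E\|A(S)-A(S')\|_2 .$$
In $\varepsilon_{uas}$, the two runs share their indices and rounding variables. For $L$-Lipschitz losses, $\varepsilon_g\le\varepsilon_{us}\le L\varepsilon_{uas}$. Our lower bounds concern $\varepsilon_{us}$ and $\varepsilon_g$, so they do not depend on a coupling.

### 2.3 Linear models and feature classes

A *feature class* $\mathcal X$ is a set of real sequences, not all zero, each with $\|x\|_2\le1$ and at most $s<\infty$ nonzero entries. We require $\mathcal X$ to be closed under permuting entries, changing their signs, and replacing them by zero. We omit trailing zeros and regard $\mathcal X$ as a set of vectors in any dimension $d$.

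A *linear model over $\mathcal X$* is a loss
$$f(w;z)=\ell_z(\langle x_z,w\rangle),\qquad x_z\in\mathcal X,$$
where each *link* $\ell_z:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz with an $M$-Lipschitz derivative. Throughout, $0<\eta M<2$. Every rounded update has norm at most
$$\Gamma=\eta L+\Delta\sqrt s .$$

Each feature class has exactly one of the following types. For each type we fix numbers $a\ge b>0$.

- **Type I.** All features are flat and $s\le2$. Fix $(a)\in\mathcal X$ and set $b=a$.
- **Type II.** All features are flat, and one has at least three nonzero entries. Fix $(a,a,a)\in\mathcal X$ and set $b=a$.
- **Type III.** Some feature is not flat. Fix $(a,b)\in\mathcal X$ with $a>b$.

All lower bounds for DR-SGD assume $\eta Lb>\Delta/2$; otherwise an entry of size $b$ can never move its coordinate. The bounds for SR-SGD need no such assumption. Hidden constants and the threshold $T_0$ depend only on $a$, $b$, $s$, $\eta L/\Delta$, and, for SR-SGD only, $\eta M$.

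## 3 Uniform stability of DR-SGD and SR-SGD

We begin with the features that are unaffected by rounding.

**Theorem 1.** *Let $f$ be a linear model over a class of type I, and let $\mathsf R\in\{\mathsf{DR},\mathsf{SR}\}$. Then, for all $n,d,T$, and $w_0$,*
$$\varepsilon_{uas}(A^{\mathsf R})\le \frac{2\Gamma T}{n}.$$

Theorem 1 extends the rate of Shin and Park [2026] for one-dimensional and separable losses to models whose coordinates interact along an arbitrary graph. For example, the features $(e_i-e_j)/\sqrt2$ with the logistic link give the Bradley–Terry model. In this case DR-SGD is the Elo update with rounded rating changes. Contraction of the real-valued Elo update is known [Olesker-Taylor and Zanetti, 2024; Cortez and Tossounian, 2024].

The reason behind Theorem 1 is geometric. An exact gradient step moves the difference $\delta$ of two iterates to a point between $\delta$ and its reflection in $x^\perp$. For a type I feature, this reflection is a signed permutation. Both ends of the segment are then grid points, and rounding cannot overshoot them. The proof is in Appendix A.1.

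For other features, a weaker property remains: the *expected* update is a monotone map of $w$. For DR-SGD this requires flat features.

**Theorem 2.** *Let $f$ be a linear model over $\mathcal X$. Suppose that $\mathsf R=\mathsf{SR}$, or that $\mathsf R=\mathsf{DR}$ and $\mathcal X$ is of type I or II. Then, for all $n,d,T$, and $w_0$,*
$$\varepsilon_{uas}(A^{\mathsf R})\le 2\Gamma\Big(\frac Tn+\min\Big\{1,\frac Tn\Big\}\sqrt T\Big).$$

The proof, in Appendix A.2, is the monotonicity argument of Bassily et al. [2020]. For SR-SGD, it recovers the order of the bound of Shin and Park [2026] for sparse gradients. Theorem 2 makes no use of smoothness, so one might expect it to be loose. Our main lower bound shows that it is tight as soon as we leave type I.

**Theorem 3.** *Let $T_0\le T\le n$. Suppose that $\mathcal X$ is of type II and $\mathsf R\in\{\mathsf{DR},\mathsf{SR}\}$, or that $\mathcal X$ is of type III and $\mathsf R=\mathsf{SR}$. Then there is a linear model over $\mathcal X$ in dimension $d=O(\log T)$ such that, for $w_0=0$,*
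$$\varepsilon_{us}(A^{\mathsf R})\gtrsim \frac{\eta L^2T^{3/2}}{n}.$$

A sparse test sample sees only a few coordinates. We must therefore turn one perturbed step into a displacement of order $\sqrt T$ in a *single* coordinate. As in Bassily et al. [2020] and Shin and Park [2026], one run stays at the origin. The other run uses two groups of coordinates.

The first group is a *reservoir*. A feature such as $(a,-a,-a)$ lowers one positive coordinate and raises two zero ones. On the grid, a nonzero coordinate cannot be smaller than $\Delta$, so positive coordinates multiply. The same count separates random walk algorithms for 2-SAT and 3-SAT [Papadimitriou, 1991; Schöning, 1999]. Kim and Park [2026] exhibit a related spreading of errors for dense quadratics.

The second group is a *ladder*, whose samples ask its coordinates to grow geometrically. The reservoir keeps pushing on the lowest rung. A linear potential, as in the perceptron convergence proof [Novikoff, 1962], then shows that some rung reaches height $\sqrt T$. See Appendix A.3 for the full proof.

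Under deterministic rounding, a non-flat feature also destroys monotonicity.

**Theorem 4.** *Let $T_0\le T\le n$ and let $\mathcal X$ be of type III. Then there is a linear model over $\mathcal X$ in dimension $3$ such that, for $w_0=0$,*
$$\varepsilon_{us}(A^{\mathsf{DR}})\gtrsim \frac{\eta L^2T^2}{n}.$$

Theorem 4 matches the bound $\varepsilon_{us}(A^{\mathsf{DR}})\le 8\eta L^2T\min\{1,T/n\}$, which Shin and Park [2026] proved for all $L$-Lipschitz losses. Their own example has curvature in a direction whose entries have ratio of order $T$. Theorem 4 shows that any fixed ratio other than one is enough. The entries $a$ and $b$ cross rounding thresholds at different values of $\ell_z'$, so one coordinate can move in response to another that stays put. We use this to build a feedback loop with gain larger than one (Appendix A.4).

## 4 Generalization error of DR-SGD and SR-SGD

We next ask whether these instabilities affect generalization. In most cases they do not.

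**Theorem 5.** *Let $T\le n$, let $f$ be a linear model over $\mathcal X$, and let $d$, $w_0$, and $\mathcal D$ be arbitrary. Under the assumptions of Theorem 2,*
$$\varepsilon_g(A^{\mathsf R};\mathcal D)\le \frac{192L\Gamma T}{n}.$$
*In the remaining case, $\varepsilon_g(A^{\mathsf{DR}};\mathcal D)\le 48L\Gamma T^{3/2}/n$.*

The proof, in Appendix B.1, follows the idea of Amir et al. [2022] of applying uniform convergence on a ball around the population trajectory. We apply it to the expected rounded update, and only to the samples that SGD actually draws.

The rate $T/n$ is attained for every class. Take $d=1$, $w_0=0$, $z$ uniform on $\{-1,1\}$, and $f(w;z)=-zLaw$. If $\bar z$ is the sample mean, then $\mathbb E[w_T\mid S]=T\bar z\,\mathbb E[\mathsf R(\eta La)]$. Hence
$$\varepsilon_{us}\ge\varepsilon_g=La\,\mathbb E[\mathsf R(\eta La)]\,T/n\gtrsim\eta L^2T/n .$$
The following theorem supplies the last entry of Table 1.

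**Theorem 6.** *Let $T_0\le T\le n$ and let $\mathcal X$ be of type III. Then there are a linear model over $\mathcal X$ in dimension $4$ and a distribution $\mathcal D$ on seven samples such that, for $w_0=0$,*
$$\varepsilon_g(A^{\mathsf{DR}};\mathcal D)\gtrsim\frac{\eta L^2T^{3/2}}{n}.$$

Here the loop of Theorem 4 starts only if one kind of sample has been drawn about $\sqrt T$ times more often than another. The output then amplifies a sampling fluctuation into a displacement of order $T$. We measure the resulting correlation by differentiating in the data distribution, as in fingerprinting arguments [Bun et al., 2017]. The proof is in Appendix B.2.

Our constants for DR-SGD do not depend on $\eta M$. The results therefore cover the usual tuning $T=n$ and $\eta\asymp n^{-1/2}$, with $L$, $M$, and $\eta L/\Delta$ fixed. For types I, II, and III, the uniform stability of DR-SGD is then of order $n^{-1/2}$, $1$, and $n^{1/2}$. Its generalization error is of order $n^{-1/2}$, $n^{-1/2}$, and $1$.

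## 5 Discussions

**Limitations.** Table 1 covers $T\le n$ and treats $\eta L/\Delta$ as a constant. The lower bounds use worst-case links and datasets, and we do not claim them for the logistic link. For SR-SGD they use a smoothed hinge and one linear link. For DR-SGD they use nearly affine links whose slopes lie close to a rounding threshold. We do not treat full-batch updates.

**The role of the dimension.** For DR-SGD, the dimension in Theorem 3 must grow. The perceptron cycling theorem [Block and Levin, 1970] states that every finite $F\subset\mathbb R^d$ has a constant $C_F$ with the following property. If $\delta_{t+1}-\delta_t\in F$ and $\langle\delta_{t+1}-\delta_t,\delta_t\rangle\le0$ for all $t$, then $\|\delta_t\|_2\le\|\delta_0\|_2+C_F$.

For flat features, the difference of two runs meets these conditions between draws of the differing sample, by (1) in Appendix A. Here $F$ is the set of grid vectors of norm at most $2\Gamma$. Hence $\varepsilon_{uas}(A^{\mathsf{DR}})\le(2\Gamma+C_F)T/n$ in each fixed dimension. We do not know whether $d\asymp\log T$ is necessary.

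## 6 Conclusion

We classified linear models by how SGD behaves on them under fixed-point rounding. The real-valued stability rate survives exactly when every feature is a multiple of some $e_i$ or $e_i\pm e_j$. The real-valued generalization rate always survives stochastic rounding, and it survives deterministic rounding exactly when the features are flat. The encoding of the features thus affects the guarantees of low-precision training in a way that Lipschitz and smoothness constants do not capture.

## A Proofs for uniform stability

We first collect conventions used in both appendices, and then prove Theorems 1–4.

**Normalization.** Replace $w$ by $w/\Delta$ and $\ell_z(u)$ by $\eta\Delta^{-2}\ell_z(\Delta u)$. This turns $(\eta,\Delta,L,M)$ into $(1,1,\eta L/\Delta,\eta M)$ and multiplies all losses by $\eta/\Delta^2$. We therefore assume $\eta=\Delta=1$ and $M<2$. We write $\|\cdot\|$ for the Euclidean norm. A *null* sample is one with $x_z=0$.

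**Monotonicity.** Let $U(w;z)=\mathsf R(\ell_z'(\langle x_z,w\rangle)x_z)$, so that $\|U\|\le\Gamma$, and let $\bar U$ be its mean over the rounding. For $\mathsf{SR}$ we have $\bar U=\nabla f$. For $\mathsf{DR}$ and a flat feature $x_z=c\sigma$, with $c>0$ and $\sigma\in\{0,\pm1\}^d$, oddness gives
$$\bar U(w;z)=\mathsf{DR}\big(c\,\ell_z'(c\langle\sigma,w\rangle)\big)\,\sigma .$$
The scalar factor is nondecreasing in $\langle\sigma,w\rangle$. Under the assumptions of Theorem 2, we thus have
$$\langle w-w',\bar U(w;z)-\bar U(w';z)\rangle\ge0\qquad\text{for all }w,w'\in\mathbb R^d. \tag{1}$$

**Switches.** In the lower bounds for DR-SGD, we have $Lb>1/2$. Fix $\epsilon\in(0,M]$ such that $a\epsilon<1/2$ and $\frac1{2b}+\epsilon\le L$, and put $g=\frac1{2a}+\epsilon$. For type III, take $\epsilon$ small enough that $bg<1/2$ as well. For $c\in\{a,b\}$, the *$c$-switch at $\vartheta$* is the link with
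$$\ell'(u)=\frac1{2c}+\epsilon\tanh(u-\vartheta).$$
It is convex and $M$-smooth, with $0<\ell'\le L$, and
$$\mathsf{DR}(c\,\ell'(u))=\mathbb 1[u>\vartheta].$$
For type III, the $a$-switch also satisfies $\mathsf{DR}(b\,\ell'(u))=0$. Finally, $\mathsf{DR}(ag)=1$.

### A.1 Proof of Theorem 1

We use the following lemma, whose proof is in Appendix A.1.1.

**Lemma 7.** *Let $x_z$ be flat with at most two nonzero entries, and let $w,w'\in\mathbb Z^d$. With shared rounding variables,*
$$\mathbb E\|w-U(w;z)-(w'-U(w';z))\|^2\le\|w-w'\|^2.$$

Let $\delta_t$ be the difference of the coupled runs on $S\simeq S'$. By Lemma 7 and Jensen's inequality, a step on a common sample does not increase the expected distance. A step on the differing sample has probability $1/n$ and increases the distance by at most $2\Gamma$. Hence $\mathbb E\|\delta_t\|\le\mathbb E\|\delta_{t-1}\|+2\Gamma/n$, and the theorem follows. ∎

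#### A.1.1 Proof of Lemma 7

We may assume $x_z=c\sigma\ne0$, where $c>0$, $\sigma\in\{0,\pm1\}^d$, $k=\|\sigma\|^2\in\{1,2\}$, and $c^2k\le1$. Let $\delta=w-w'$ and $j=\langle\sigma,\delta\rangle\in\mathbb Z$. If $j=0$, the two updates coincide. By symmetry, we may therefore assume $j>0$. Convexity and smoothness give
$$q:=c\big(\ell_z'(\langle x_z,w\rangle)-\ell_z'(\langle x_z,w'\rangle)\big)\in[0,Mc^2j]\subset[0,2j/k).$$
Since $k\le2$, the number $2j/k$ is an integer.

For $i$ in the support of $\sigma$, let $m_i=\sigma_i(U(w;z)-U(w';z))_i\in\mathbb Z$.

- Under $\mathsf{DR}$, the $m_i$ are equal and satisfy $0\le m_i\le q+1<2j/k+1$.
- Under $\mathsf{SR}$, each $m_i$ has mean $q$ and satisfies $|m_i-q|<1$, so it takes values in $\{\lfloor q\rfloor,\lceil q\rceil\}$.

In both cases the $m_i$ share one law, supported on $[0,2j/k]$. If $m$ has this law, the expected squared distance after the step is
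$$\|\delta\|^2-2\sum_i\sigma_i\delta_i\,\mathbb E m+k\,\mathbb E m^2=\|\delta\|^2-\mathbb E[m(2j-km)]\le\|\delta\|^2 .\qquad∎$$

### A.2 Proof of Theorem 2

Condition on the indices. Let $H_t$ count the draws of the differing sample up to time $t$, and let $r_t^2$ be the conditional mean of $\|\delta_t\|^2$. On a common sample, expanding the square and using (1) gives $r_t^2\le r_{t-1}^2+4\Gamma^2$. On the differing sample, $r_t\le r_{t-1}+2\Gamma$. By induction,
$$r_t\le2\Gamma(\sqrt t+H_t).$$
Moreover, $r_T=0$ if $H_T=0$. The theorem now follows from $\mathbb EH_T=T/n$ and $\mathbb P(H_T\ge1)\le\min\{1,T/n\}$. ∎

### A.3 Proof of Theorem 3

**Rules.** For type II, let $r=2$ and $u_0=a$. For type III, let $r=1$ and $u_0=\min\{b,(a-b)/2\}$. In both cases, $ra>b$ and $u_0\le b$.

A *rule* is a sample with the following link, and we name it by its linear form $u=\langle x,w\rangle$.

- For $\mathsf{SR}$, let $\gamma_0=\min\{L,Mu_0,1/a\}$ and $\gamma(u)=\gamma_0\min\{1,u_+/u_0\}$. The link is $\ell(u)=\int_0^u\gamma$.
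- For $\mathsf{DR}$, which occurs only with type II, the link is the $a$-switch at $0$. Let $\gamma_0=1/a$ and $\gamma(u)=\gamma_0\mathbb 1[u>0]$.

In either case, drawing a rule moves each coordinate $j$ by $-\operatorname{sign}(x_j)$ with probability $\gamma(u)|x_j|$, and otherwise leaves it fixed. We have $0\le\gamma\le\gamma_0\le1/a$. Also, $\gamma(u)=0$ for $u\le0$, and $\gamma(u)=\gamma_0$ for $u\ge u_0$.

**Parameters.** Fix $\alpha\in(0,1/4)$ with $(1-4\alpha)ra\ge(1+2\alpha)b$, and set
$$\rho=(2e)^{-1/\alpha},\quad \pi_R=\frac14,\quad\pi_S=\frac\rho{64},\quad\pi_F=\frac{\alpha\pi_S}2,\quad\zeta=\frac{\alpha b\gamma_0\pi_S}8,\quad N=\Big\lceil\frac{2\log T}{\zeta\alpha}\Big\rceil .$$
For $j\ge1$, define
$$\psi_j(v)=\begin{cases}a(v_{j-1}+v_{j-2}-v_j)&\text{for type II, with }v_{-1}=0,\\ av_{j-1}-bv_j&\text{for type III.}\end{cases}$$
Define sequences $\phi$ and $\kappa$ by $\phi_0=\kappa_0=1$, $\psi_j(\phi)=0$, and $\psi_j(\kappa)=-bj^2$. Then $\phi_j\asymp\lambda^j$, where $\lambda>1$ is the golden ratio for type II and $a/b$ for type III. Solving the recursion gives
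$$\kappa_j=\phi_j+\sum_{i=1}^ji^2\phi_{j-i}\asymp\lambda^j .$$
Let $k$ be the least index with $\phi_k^2\ge2T$. Then $k=O(\log T)$ and $\sum_{j\le k}\kappa_j\lesssim\sqrt T$.

**The dataset.** The parameter is $w=(y_1,\dots,y_N,v_0,\dots,v_k)$, where $y$ is the reservoir and $v$ is the ladder. We use the following rules, all of whose features lie in $\mathcal X$.

| Family | Rules | Total frequency |
|---|---|---|
| split | $by_i-a\sum_{j\in J}y_j$, for $i\in[N]$ and $r$-element sets $J\subset[N]\setminus\{i\}$ | $p_S\in[\pi_S,2\pi_S]$ |
| restore | $-ay_i$, for $i\in[N]$ | $p_R\in[\pi_R,2\pi_R]$ |
| feed | $by_i-av_0$, for $i\in[N]$ | $p_F\in[\pi_F,2\pi_F]$ |
| rung $j\in[k]$ | $\psi_j(v)$ | at least $1/(16j^2)$ |

We call $y_i$ the *source* of a split or feed rule. Let $S_0$ be a dataset of $n-1$ samples with these frequencies. Rules in the same family appear equally often, and the remaining samples are null. Such a dataset exists for large $T$, because there are $O(\log^3T)$ rules, $n\ge T$, and $2(\pi_S+\pi_R+\pi_F)+\sum_j1/(16j^2)<0.7$.

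Consider the run on $S_0$ started from $y=e_1$ and $v=0$. Let $X_t$ be the number of positive reservoir coordinates at time $t$. The following lemma is proved in Appendix A.3.1.

**Lemma 8.** *There is a constant $c_2>0$ such that, for $T\ge T_0$ and $T/2\le T'\le T$,*
$$\sum_{t=0}^{T'-1}\mathbb P(X_t\ge\alpha N/4)\ge c_2T .$$

**The potential.** Let $\Phi=\sum_{j=0}^k\kappa_jv_j$. Rung $j$ changes $\Phi$ by $\gamma(u)bj^2$ in expectation, and a feed rule changes it by $\gamma(u)a$. The other samples leave $\Phi$ fixed. Thus $\Phi_t$ is a submartingale, and so is $(\Phi_t)_+$.

Suppose that $v_0\ge1$ and $\psi_j(v)<u_0$ for all $j\in[k]$. For type II, integrality gives $\psi_j(v)\le0$, and hence $v_j\ge\phi_j$. For type III, we get $v_j-\frac12\ge\lambda(v_{j-1}-\frac12)$, and hence $v_j\ge\phi_j/2$. In both cases, $\Phi\ge\kappa_k\phi_k/2\ge T$.

Consequently, if $\Phi<T$, then $v_0\le0$ or some $\psi_j(v)\ge u_0$. If $v_0\le0$, every feed rule with a positive source has $u\ge b\ge u_0$. On the event $\{X_t\ge\alpha N/4,\ \Phi_t<T\}$, the drift of $\Phi$ is therefore at least
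$$c_1=\gamma_0\min\{b/16,\ a\alpha\pi_F/4\}.$$
For $t\le T'$, Markov's inequality gives $\mathbb P(\Phi_t\ge T)\le\mathbb E(\Phi_{T'})_+/T$. Combining this with Lemma 8,
$$\mathbb E(\Phi_{T'})_+\ge\mathbb E\Phi_{T'}\ge c_1\sum_{t<T'}\big[\mathbb P(X_t\ge\alpha N/4)-\mathbb P(\Phi_t\ge T)\big]\ge c_1c_2T-c_1\mathbb E(\Phi_{T'})_+ .$$
Rearranging, we obtain
$$\mathbb E(\Phi_{T'})_+\gtrsim T\qquad\text{for all }T/2\le T'\le T. \tag{2}$$

**Neighboring datasets.** Let $S$ be $S_0$ with one more null sample. Let $S'$ be $S_0$ with one *kick* sample, whose loss is $-\gamma_0ay_1$ for $\mathsf{SR}$ and $-gay_1$ for $\mathsf{DR}$. Drawing the kick raises $y_1$ by one with probability $\gamma_0a$. The run on $S$ never leaves the origin.

For the run on $S'$, consider the event that the kick is drawn exactly once, at a time $\tau\le T/2$, and that it raises $y_1$. This event has probability
$$\lfloor T/2\rfloor\,\frac{\gamma_0a}n\Big(1-\frac1n\Big)^{T-1}\gtrsim\frac Tn .$$
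Given this event and $\tau$, the last $T-\tau$ steps form a run on $S_0$ from $y=e_1$ and $v=0$. By (2), the run on $S'$ satisfies $\mathbb E(\Phi_T)_+\gtrsim T^2/n$.

For $\mathsf{SR}$, we have $\Phi_+\le\sum_j\kappa_j(v_j)_+$. Since $\sum_j\kappa_j\lesssim\sqrt T$, some $j$ has $\mathbb E(v_j)_+\gtrsim T^{3/2}/n$ at time $T$. Use the rule $av_j$ as the test sample. Its loss vanishes at the origin, and by convexity it is at least $\ell(a)(v_j)_+$ for integer $v_j$, where $\ell(a)>0$.

For $\mathsf{DR}$, each sample acts deterministically, so $\Phi$ never decreases and $\Phi_T=(\Phi_T)_+$. Hence some $j$ has $\mathbb Ev_j\gtrsim T^{3/2}/n$ at time $T$, and we use the test loss $Lav_j$. In both cases, $\varepsilon_{us}\gtrsim T^{3/2}/n$. ∎

#### A.3.1 Proof of Lemma 8

The ladder can drag reservoir coordinates below zero. We first show that few of them are negative at any time, and then that the positive ones multiply.

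**Negative coordinates.** Let $Q_t$ be the number of negative reservoir coordinates. A step lowers at most one reservoir coordinate, and lowers it by one. From any state, it lowers a given $y_i$ with probability at most $q_1=(p_S+p_F)\gamma_0b/N$. If $y_i<0$, then with probability $q_2=p_R\gamma_0a/N$ a restore rule raises $y_i$ and changes nothing else. Our parameters satisfy $q_1/q_2\le16\pi_S=\rho/4$.

Let $\chi(y)=2^{(-y)_+}-1$. This function is nonincreasing and vanishes for $y\ge0$. It satisfies $\chi(y-1)\le2\chi(y)+1$ for all integers $y$, and $\chi(y+1)\le\chi(y)/2$ for $y<0$. For $I\subset[N]$, let $m_I(t)=\mathbb E\prod_{i\in I}\chi(y_i)$ at time $t$. The preceding facts give
$$m_I(t+1)\le\Big(1-|I|\Big(\frac{q_2}2-q_1\Big)\Big)m_I(t)+q_1\sum_{i\in I}m_{I\setminus\{i\}}(t).$$
The first coefficient is nonnegative because $Nq_2\le1$. Moreover, $q_2/2-q_1\ge q_2/4\ge q_1/\rho$. Induction on $t$ therefore gives $m_I(t)\le\rho^{|I|}$ for all $I$. Since $\chi\ge1$ on negative integers, a union bound over sets of size $\lceil\alpha N\rceil$ yields
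$$\mathbb P(Q_t>\alpha N)\le2^N\rho^{\alpha N}=e^{-N}. \tag{3}$$

**Positive coordinates.** Condition on a state with $X_t,Q_t\le\alpha N$. Call a split rule *good* if its source is positive and $y_j=0$ for all $j\in J$. Let $\xi^+$ be the number of coordinates raised in the next step if a good rule is drawn, and zero otherwise. Let $\xi^-$ indicate that a positive reservoir coordinate is lowered. Then
$$X_{t+1}-X_t\ge\xi:=\xi^+-\xi^-.$$

Given a positive source, at most a $2\alpha$ fraction of the other reservoir coordinates are nonzero. A split rule with this source is thus good with probability at least $1-4\alpha$. A good rule has $u\ge b\ge u_0$. Since $p_F\le\alpha p_S$, the choice of $\alpha$ gives
$$\mathbb E\xi\ge\frac{\gamma_0X_t}N\big[p_S(1-4\alpha)ra-(p_S+p_F)b\big]\ge\frac{\alpha b\gamma_0p_SX_t}N\ge\frac{8\zeta X_t}N .$$
Also $|\xi|\le2$, and $\xi\ne0$ requires a rule with a positive source. Hence $\mathbb E\xi^2\le4X_t/N$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
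$$\mathbb Ee^{-\zeta\xi}\le1-4\zeta^2X_t/N. \tag{4}$$

Let $Y_t=e^{-\zeta X_t}\le1$. If $X_t>\alpha N$, then $Y_{t+1}\le e^{\zeta}e^{-\zeta\alpha N}\le2T^{-2}$. By (3), the event $Q_t>\alpha N$ has probability at most $T^{-2}$. In every other state, (4) applies. Therefore
$$\mathbb EY_{t+1}\le\mathbb EY_t-\frac{4\zeta^2}N\,\mathbb E\big[Y_t\mathbb 1[X_t\ge1]\big]+\frac3{T^2}.$$
We sum this inequality over $t$, starting from $Y_0=e^{-\zeta}$. First, for $t\le T$,
$$\mathbb P(X_t=0)\le\mathbb EY_t\le e^{-\zeta}+3/T .$$
Second, $\sum_{t<T}\mathbb E[Y_t\mathbb 1[X_t\ge1]]=O(N)$. Since $e^{\zeta\alpha N/4}\le2\sqrt T$, it follows that
$$\sum_{t<T}\mathbb P(1\le X_t<\alpha N/4)=O(\sqrt T\log T).$$
The sum in the lemma is thus at least $(1-e^{-\zeta})T/2-O(\sqrt T\log T)$, which proves the claim for large $T$. ∎

### A.4 Proof of Theorem 4

Write $w=(y_1,y_2,y_3)$, and let $y_i(t)$ denote a coordinate at time $t$. Let $m=\lceil aL\rceil$. We use three samples.

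| Sample | Feature | Link | Effect of one step |
|---|---|---|---|
| $\mathsf A$ | $be_1-ae_2$ | $a$-switch at $0$ | $y_2$ rises by $\mathbb 1[by_1>ay_2]$ |
| $\mathsf B$ | $ae_2-be_3$ | $b$-switch at $0$ | $y_3$ rises by $\mathbb 1[ay_2>by_3]$, and $y_2$ falls by an amount in $[0,m]$ |
| $\mathsf C$ | $ae_3-be_1$ | $b$-switch at $0$ | $y_1$ rises by $\mathbb 1[ay_3>by_1]$, and $y_3$ falls by an amount in $[0,m]$ |

These samples preserve the set $O=\{y_1=0,\ y_2\le0,\ y_3\le0\}$. Indeed, on $O$, sample $\mathsf A$ raises $y_2$ only if $y_2\le-1$, sample $\mathsf B$ raises $y_3$ only if $y_3\le-1$, and sample $\mathsf C$ never raises $y_1$.

Let $K=m(m+1)$ and set
$$\pi_{\mathsf A}=\frac14,\qquad\pi_{\mathsf B}=\frac{\pi_{\mathsf A}}{16K},\qquad\pi_{\mathsf C}=\frac{\pi_{\mathsf B}}{16K}.$$
Call a dataset *admissible* if the frequencies of $\mathsf A,\mathsf B,\mathsf C$ are within a factor of two of these values, and every other sample fixes $y_2,y_3$ and raises $y_1$ by zero or one. The following lemma is proved in Appendix A.4.1.

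**Lemma 9.** *There is a constant $c_0\in(0,1]$ such that the following holds for $T\ge T_0$ and $t_0=\lceil c_0T/8\rceil$. Run DR-SGD from the origin on an admissible dataset. Given any history up to time $t_0$ with $y_1(t_0)\ge1$, the conditional mean of $y_1(T)$ is at least $c_0T/2$.*

Let $S$ contain $\lceil\pi_zn\rceil$ copies of each $z\in\{\mathsf A,\mathsf B,\mathsf C\}$, with null samples elsewhere. Obtain $S'$ by replacing one null sample with a kick of loss $-gay_1$, which raises $y_1$ by one. Both datasets are admissible for large $n$.

The run on $S$ stays in $O$, so it has $y_1(T)=0$. The run on $S'$ always has $y_1\ge0$, and it draws the kick by time $t_0$ with probability at least $t_0/(2n)$. By Lemma 9, it has $\mathbb Ey_1(T)\gtrsim T^2/n$. Using the kick as the test sample completes the proof. ∎

#### A.4.1 Proof of Lemma 9

Let $h=\lceil by_1/a\rceil$, and define the deficits $D_2=(h-y_2)_+$ and $D_3=(h+1-y_3)_+$. With $\beta=1/(512K^2)$, consider
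$$V=y_1-\beta\big(D_2+(m+1)D_3\big)\le y_1 .$$
Raising $y_1$ by one raises $h$ by at most one, so it increases $V$ by at least $1-\beta(m+2)\ge1/2$. It follows that only $\mathsf B$ and $\mathsf C$ can decrease $V$, and each does so by at most $\beta K\le1/4$.

Now suppose $y_1\ge1$, so that $h\ge1$. Let $p_{\mathsf A},p_{\mathsf B},p_{\mathsf C}$ be the frequencies in the dataset. We bound the drift of $V$ in three cases.

1. If $D_2>0$, then $y_2\le h-1<by_1/a$. Thus $\mathsf A$ increases $V$ by $\beta$. The drift is at least $\beta(p_{\mathsf A}-Kp_{\mathsf B}-Kp_{\mathsf C})\ge\beta\pi_{\mathsf A}/4$.
2. If $D_2=0<D_3$, then $ay_2\ge ah>bh\ge by_3$. Thus $\mathsf B$ increases $V$ by at least $\beta(m+1)-\beta m=\beta$. The drift is at least $\beta(p_{\mathsf B}-Kp_{\mathsf C})\ge\beta\pi_{\mathsf B}/4$.
3. If $D_2=D_3=0$, then $ay_3\ge a(h+1)>by_1$. Thus $\mathsf C$ increases $V$ by at least $1/2-\beta K\ge1/4$. The drift is at least $p_{\mathsf C}/4-\beta Kp_{\mathsf B}\ge\pi_{\mathsf C}/16$.

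Let $c_0$ be the least of these three bounds. Since $y_1$ never decreases, the drift is at least $c_0$ at every step after $t_0$. Moreover, $V\ge-1$ at the origin, so $V\ge-1-t_0$ at time $t_0$. The conditional mean of $y_1(T)$ is therefore at least
$$-1-t_0+c_0(T-t_0)\ge c_0T/2$$
for large $T$. ∎

## B Proofs for generalization error

### B.1 Proof of Theorem 5

We use the following lemma, whose proof is in Appendix B.1.1.

**Lemma 10.** *Let $S\sim\mathcal D^n$. If a deterministic point $\bar w$ and a number $r>0$ satisfy $\mathbb E\|w_T-\bar w\|^2\le r^2$, then $\varepsilon_g\le48Lr\sqrt T/n$.*

Taking $\bar w=w_0$ and $r=\Gamma T$ gives the second bound of the theorem.

For the first bound, write $\bar U(w;S)$ and $\bar U(w;\mathcal D)$ for the averages of $\bar U(w;z)$ over $S$ and $\mathcal D$. Define the deterministic sequence $\bar w_0=w_0$ and $\bar w_{t+1}=\bar w_t-\bar U(\bar w_t;\mathcal D)$. Let $r_t^2=\mathbb E\|w_t-\bar w_t\|^2$. Expanding the square and then applying (1),
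$$\begin{aligned}r_{t+1}^2&\le r_t^2-2\,\mathbb E\langle w_t-\bar w_t,\ \bar U(w_t;S)-\bar U(\bar w_t;\mathcal D)\rangle+4\Gamma^2\\&\le r_t^2-2\,\mathbb E\langle w_t-\bar w_t,\ \bar U(\bar w_t;S)-\bar U(\bar w_t;\mathcal D)\rangle+4\Gamma^2\\&\le r_t^2+\frac{2\Gamma r_t}{\sqrt n}+4\Gamma^2 .\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and the fact that $\bar U(\bar w_t;S)$ is an average of $n$ i.i.d. vectors of norm at most $\Gamma$. Since $T\le n$, induction gives $r_t^2\le16\Gamma^2t$ for all $t\le T$. Lemma 10 with $\bar w=\bar w_T$ and $r=4\Gamma\sqrt T$ completes the proof. ∎

#### B.1.1 Proof of Lemma 10

Replacing $f$ by $\tilde f(w;z)=f(w;z)-f(\bar w;z)$ does not change $\varepsilon_g$. Let $I=\{i_1,\dots,i_T\}$. Given the indices, the samples outside $I$ are independent of $w_T$ and contribute nothing to the expected gap. Hence $n\varepsilon_g\le\mathbb EZ(\|w_T-\bar w\|)$, where
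$$Z(\varrho)=\sup_{\|w-\bar w\|\le\varrho}\Big|\sum_{i\in I}\big(\tilde f(w;z_i)-\tilde f(w;\mathcal D)\big)\Big| .$$

Let $\varsigma_i$ be independent random signs. We use two standard inequalities in $L^4$ [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12].

- *Symmetrization:* the norm of $Z(\varrho)$ is at most twice that of $\sup_w|\sum_i\varsigma_i\tilde f(w;z_i)|$.
- *Contraction:* if each $\varphi_i$ is $L$-Lipschitz with $\varphi_i(0)=0$, and $t$ ranges over a bounded set, then the norm of $\sup_t|\sum_i\varsigma_i\varphi_i(t_i)|$ is at most $2L$ times that of $\sup_t|\sum_i\varsigma_it_i|$.

We apply them conditionally on $I$, with $t_i=\langle x_{z_i},w-\bar w\rangle$. Since $\mathbb E\|\sum_{i\in I}\varsigma_ix_{z_i}\|^4\le3T^2$, we obtain
$$\big(\mathbb EZ(\varrho)^4\big)^{1/4}\le4L\varrho\,(3T^2)^{1/4}\le6L\varrho\sqrt T .$$
By Markov's inequality, $\mathbb P(\|w_T-\bar w\|>2^jr)\le4^{-j}$. Splitting into dyadic shells and applying Hölder's inequality gives
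$$\mathbb EZ(\|w_T-\bar w\|)\le6Lr\sqrt T\Big(1+\sum_{j\ge0}2^{j+1}4^{-3j/4}\Big)\le48Lr\sqrt T .\qquad∎$$

### B.2 Proof of Theorem 6

We keep $\mathsf A,\mathsf B,\mathsf C$, $c_0$, and $t_0$ from Appendix A.4, and add a coordinate $y_4$. Let $H=\Lambda\sqrt T$, where $9/\Lambda^2=c_0/128$. We add three samples.

- The samples $+$ and $-$ have the linear losses $g(\mp ay_4+\sigma_\pm by_1)$, with signs $\sigma_\pm\in\{-1,1\}$ to be chosen. They change $y_4$ by $\pm1$. Since $bg<1/2$, they fix $y_1$, so the trajectory does not depend on $\sigma_\pm$.
- The sample $\mathsf G$ has feature $be_4-ae_1$ and the $a$-switch at $bH$. It raises $y_1$ by $\mathbb 1[by_4-ay_1>bH]$ and changes nothing else.

For $\nu\in[0,1/8]$, let $\mathcal D_\nu$ give probability $\pi_z$ to each $z\in\{\mathsf A,\mathsf B,\mathsf C\}$, probability $1/8$ to $\mathsf G$, and probability $p_\pm=1/4\pm\nu$ to $\pm$. The remaining mass goes to a null sample. Write $p_z$ for the probability of $z$ and $\hat p_z$ for its frequency in $S\sim\mathcal D_\nu^n$. Let $F(\nu)=\mathbb Ey_1(T)$, which is a polynomial in $\nu$.

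**The function $F$ rises steeply.** Given $S$, the coordinate $y_4$ is a random walk with steps in $\{-1,0,1\}$ and mean step $\hat p_+-\hat p_-$. This mean step has expectation $2\nu$ and variance at most $1/n$. Let $W=\max_{t\le T}|y_4(t)-2\nu t|$. Doob's inequality gives
$$(\mathbb EW^2)^{1/2}\le2\sqrt T+T/\sqrt n\le3\sqrt T,\qquad\text{so}\qquad\mathbb P(W\ge H)\le c_0/128 .$$

First let $\nu=0$. If $W<H$, then $(y_1,y_2,y_3)$ stays in $O$. Since $0\le y_1(T)\le T$ always, we have $F(0)\le c_0T/128$.

Next let $\nu_1=H/(t_0-1)\asymp T^{-1/2}$, which is at most $1/8$ for large $T$. Under $\mathcal D_{\nu_1}$, the event $W<H$ implies $y_4(t_0-1)>H$. For large $T$, Chebyshev's inequality then shows that, with probability at least $1/2$, the dataset is admissible, $\hat p_{\mathsf G}\ge1/16$, and $y_4(t_0-1)>H$. On this event, drawing $\mathsf G$ at step $t_0$ ensures $y_1(t_0)\ge1$. Lemma 9 gives
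$$F(\nu_1)\ge\frac12\cdot\frac1{16}\cdot\frac{c_0T}2=\frac{c_0T}{64}.$$
By the mean value theorem, some $\nu\in(0,\nu_1)$ has $F'(\nu)\gtrsim T^{3/2}$. We take $\mathcal D=\mathcal D_\nu$.

**From the slope to the gap.** Let $C_\pm=\mathbb E[(\hat p_\pm-p_\pm)\,y_1(T)]$. Differentiating the law of $S$ with respect to $\nu$ gives
$$F'(\nu)=n\,\mathbb E\Big[y_1(T)\Big(\frac{\hat p_+}{p_+}-\frac{\hat p_-}{p_-}\Big)\Big]=n\Big(\frac{C_+}{p_+}-\frac{C_-}{p_-}\Big).$$
Since $p_\pm\ge1/8$, it follows that $|C_+|+|C_-|\gtrsim T^{3/2}/n$. The signed generalization gap is
$$\sum_z\mathbb E\big[(\hat p_z-p_z)f(w_T;z)\big]=C_0+gb\,(\sigma_+C_++\sigma_-C_-),$$
where $C_0$, $C_+$, and $C_-$ do not depend on $\sigma_\pm$. Choose $\sigma_\pm$ so that the three terms have a common sign. Since $g\ge1/(2a)$, we conclude that
$$\varepsilon_g\ge gb\,(|C_+|+|C_-|)\gtrsim T^{3/2}/n .\qquad∎$$
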